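\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\adom}{\mathrm{Adom}}
\newcommand{\src}{\mathrm{src}}
\newcommand{\tgt}{\mathrm{tgt}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\ws}{\vdash_{\mathrm{ws}}}
\newcommand{\wt}[2]{#1\langle #2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gad}[1]{\mathsf{#1}}

\title{Termination of the $\oplus$-Chase on a Given K-Database Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
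\maketitle

\begin{abstract}
The $\oplus$-chase of Hannula, Ismikhanov and Virtema enforces inclusion dependencies on an annotated database by raising the weights of tuples. The weights come from a non-trivial, positive, weakly cancellative commutative monoid with a total natural order, such as the natural numbers. The procedure uses one null value, so it only ever touches finitely many tuples. We show that its termination on a given database is nevertheless undecidable. Over bags, it is $\Pi^0_1$-complete to decide whether all fair chase sequences are finite, and $\Sigma^0_1$-complete to decide whether some fair sequence is finite. Each lower bound holds for a fixed set of dependencies and databases with two tuples, and transfers to every monoid of the above kind. In contrast, termination on all databases is PSPACE-complete. It holds exactly when the weak symmetry rule derives nothing from the dependencies beyond what the classical rules derive. We also give a chase order with a unique result, whose termination on a given bag database is decidable in polynomial time for fixed dependencies.
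\end{abstract}

\section{Introduction}

Relations whose tuples carry weights from an algebraic structure $\K$ were introduced to describe provenance \cite{GKT07}. They also give a common treatment of sets, bags and probability distributions, and have recently been used in this way to study consistency and integrity constraints \cite{AK25,BHKPV25}. On such $\K$-databases, an \emph{inclusion dependency} (IND) $R[\vec A]\le S[\vec B]$ compares aggregates: the total weight of the $R$-tuples with given values in $\vec A$ may not exceed that of the $S$-tuples with those values in $\vec B$.

Hannula, Ismikhanov and Virtema \cite{HIV26} axiomatised entailment of these dependencies. Over weakly cancellative monoids, the classical rules of \cite{CFP84} must be supplemented by a rule called \emph{weak symmetry}. Their completeness proof introduces the \emph{$\oplus$-chase}. A step of this procedure selects a violated inequality and adds the missing weight to one tuple on the right-hand side, padded with a null value $*$. They prove termination for sets of INDs that are closed under all of their inference rules, and they observe that the chase can diverge otherwise and that its result can depend on the order of the steps.

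This paper asks how much computation that order can carry out. One might expect very little. The set of available tuples is finite, weights never decrease, and there are no joins and no product operation. The next example shows the one phenomenon that we shall exploit.

\begin{example}[A ledger and its backup]\label{ex:ledger}
Consider two relations with attributes $\mathit{acct}$ and $\mathit{item}$, and the constraints
\begin{enumerate}[label=(C\arabic*),nosep]
\item $\gad{Ledger}[\mathit{acct},\mathit{item}]\le\gad{Backup}[\mathit{acct},\mathit{item}]$,
\item $\gad{Backup}[\mathit{acct},\mathit{item}]\le\gad{Ledger}[\mathit{acct},\mathit{item}]$,
\item $\gad{Ledger}[\mathit{acct}]\le\gad{Backup}[\mathit{acct}]$.
\end{enumerate}
Let the ledger contain only $(\mathrm{A1},\mathrm{rent})$, with weight $y$, and let the backup be empty. Repairing (C3) adds $(\mathrm{A1},*)$ to the backup with weight $y$. Repairing (C2) copies this tuple to the ledger, and (C3) is violated again. This can be repeated until (C1) is repaired, which fairness eventually requires. The final total of the account can be any positive multiple of $y$.
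\end{example}

\noindent\textbf{Our contributions.}
All results concern the monoids for which the $\oplus$-chase was defined: those that are non-trivial, positive, commutative and weakly cancellative, and whose natural order is total. Table~\ref{tab:results} gives an overview.

Our main result is that the $\oplus$-chase can recognise every recursively enumerable set (Theorem~\ref{thm:main}). For such a set $W$ of positive integers there is a set of INDs whose chase, started from two tuples of weights $1$ and $n$, has an infinite fair sequence exactly when $n\in W$. A second set of INDs has a finite fair sequence exactly when $n\in W$. We also prove matching upper bounds over bags (Corollary~\ref{cor:complete}). The main step is a gadget of seven dependencies that counts the repetitions in Example~\ref{ex:ledger}, and thereby multiplies. The gadget counts correctly only under certain orders of the steps. We show that linear equations between the \emph{final} weights can certify that such an order was followed.

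For termination on all databases, we replace the sufficient condition of \cite{HIV26} by an exact one (Theorem~\ref{thm:uniform}): weak symmetry must be redundant for the given INDs. This condition is PSPACE-complete (Theorem~\ref{thm:pspace}). When it holds, the round-robin chase stops within a number of steps that is bounded independently of the weights, and polynomially in the active domain for fixed INDs. Finally, always repairing a violation with as many non-null values as possible gives a chase with a unique result and, over bags, a decidable termination problem (Proposition~\ref{prop:first}).

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Sequences required to be finite & Given $\N$-database, fixed INDs & All databases, INDs as input\\
\midrule
all fair sequences & $\Pi^0_1$-complete (Cor.~\ref{cor:complete}) & PSPACE-complete\\
degree-first sequences & polynomial time (Prop.~\ref{prop:first}) & PSPACE-complete\\
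some fair sequence & $\Sigma^0_1$-complete (Cor.~\ref{cor:complete}) & PSPACE-complete\\
\bottomrule
\end{tabular}
\caption{Termination of the $\oplus$-chase. Hardness in the middle column is for suitable fixed sets of INDs. The three problems in the last column coincide (Section~\ref{sec:uniform}).}
\label{tab:results}
\end{table}

\medskip
\noindent\textbf{Related work.}
The closest result is the termination lemma \cite[Lemma~12]{HIV26}, which extends an argument of Hannula and Virtema \cite[Theorem~33]{HV22} for one relation with real weights. We borrow from that proof the idea of considering the largest degree of a tuple that is incremented infinitely often. We know of no earlier work on deciding termination of the $\oplus$-chase.

On ordinary databases, the chase for INDs with a single null always terminates \cite{CFP84}. With fresh nulls, termination on all databases is decidable for the main chase variants on linear existential rules, which include INDs \cite{CGP15,LMTU19,GLMO25}. Termination on a given database is decidable for the semi-oblivious and core chase, even for guarded rules \cite{CGP22,Hernich12}. For unrestricted existential rules it is undecidable \cite{DNR08,CGLT25}; those proofs use joins and unboundedly many nulls to build computation grids. The use of fairness to end a loop, as in Example~\ref{ex:ledger}, is a weighted form of the emergency brake of \cite{KMR19}.

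Hilbert's tenth problem has long been used to prove undecidability for vector addition systems \cite{Hack76} and for bag containment of queries \cite{IR95}. There, products come from loops that decrement counters and from joins, respectively. Neither is available in the $\oplus$-chase.

\section{Preliminaries}

We follow the notation of \cite{HIV26}. Throughout, $\K=(K,\oplus,0)$ is a commutative monoid with $K\neq\{0\}$ that is \emph{positive} ($a\oplus b=0$ implies $a=b=0$) and \emph{weakly cancellative} ($a\oplus b=b$ implies $a=0$), and whose \emph{natural order} ($a\le b$ iff $a\oplus c=b$ for some $c$) is total. Such a monoid is cancellative. Indeed, if $b\oplus c=b\oplus c'$ and, say, $c'=c\oplus a$, then $a\oplus(b\oplus c)=b\oplus c$, so $a=0$. Hence $\K$ is the non-negative part of a totally ordered abelian group, its group of differences. We calculate in this group and write $+$ and $-$.

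A schema is a finite set of relation names, each with a finite set of attributes. We regard a tuple as tagged with its relation name. A \emph{$\K$-database} $\D$ gives each tuple $t$ a \emph{weight} $w(t)\in K$, non-zero for only finitely many $t$. The constants in these tuples form the active domain $\adom(\D)$. Bags are the case $\K=\N$. We write $R[\vec A](\vec a)$ for the total weight of the $R$-tuples $t$ with $t(\vec A)=\vec a$.

An IND has the form $\sigma=R[\vec A]\le S[\vec B]$, where $\vec A$ and $\vec B$ are repetition-free attribute sequences of the same length, the \emph{arity} of $\sigma$. It holds in $\D$ if $R[\vec A](\vec a)\le S[\vec B](\vec a)$ for all $\vec a$. Its \emph{inverse} $\sigma^{-1}$ is $S[\vec B]\le R[\vec A]$. Sets $\Sigma$ of INDs are finite. We write $\Sigma\vdash\tau$ for derivability by the classical rules: reflexivity, transitivity, and projection and permutation (applied to both sides alike). We write $\Sigma\ws\tau$ if we may also use \emph{weak symmetry}, which infers $\sigma^{-1}$ from $\sigma$ and $S[\emptyset]\le R[\emptyset]$. All four rules are sound over $\K$-databases \cite[Propositions~6 and~7]{HIV26}.

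\medskip
\noindent\textbf{Triggers and steps.}
Fix $\Sigma$, an initial database $\D_0$, and a constant $*\notin\adom(\D_0)$. A \emph{trigger} is a pair $\theta=(\sigma,\vec a)$, where $\sigma=R[\vec A]\le S[\vec B]$ is in $\Sigma$ and $\vec a$ is a sequence over $\adom(\D_0)\cup\{*\}$ of the length of $\vec A$. Its \emph{left side} is $R[\vec A](\vec a)$, its \emph{right side} is $S[\vec B](\vec a)$, and its \emph{defect} is
\[
\delta(\theta)=R[\vec A](\vec a)-S[\vec B](\vec a).
\]
The \emph{target} $\tgt(\theta)$ is the $S$-tuple with $\vec a$ in $\vec B$ and $*$ elsewhere. The \emph{source} $\src(\theta)$ is the $R$-tuple with $\vec a$ in $\vec A$ and $*$ elsewhere. The trigger is \emph{active} if $\delta(\theta)>0$. A \emph{step} fires an active trigger $\theta$, which adds $\delta(\theta)$ to the weight of $\tgt(\theta)$. The \emph{degree} of a tuple is its number of entries other than $*$. A trigger, and a step that fires it, has the degree of its target.

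\medskip
\noindent\textbf{Chase sequences.}
A \emph{derivation} is a finite or infinite sequence $\D_0,\D_1,\dots$ of databases linked by steps. It is a \emph{chase sequence} if it is \emph{fair}: for each trigger and each index $i$ there is $j\ge i$ such that the right side in $\D_j$ is at least the left side in $\D_i$.\footnote{The definition in \cite{HIV26} has $j>i$. For infinite sequences this is equivalent, and $j=i$ must be allowed at the end of a finite one.} A finite derivation is fair exactly when its last database, the \emph{result}, satisfies $\Sigma$. The chase of $\D_0$ by $\Sigma$ \emph{terminates} if all chase sequences are finite.

A \emph{pass} visits each trigger once and fires it if it is active. The \emph{round-robin chase} repeats passes until no trigger is active. It is fair \cite[Lemma~10]{HIV26}, since a visit leaves the right side at least as large as all earlier values of the left side. For the same reason, every finite derivation extends to a chase sequence.

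\section{Cycles of Triggers}\label{sec:cycles}

We first show that, once the higher degrees have come to rest, the steps of one degree perform a longest-path computation in the style of Bellman and Ford \cite{Bellman58}. Nothing in this section uses the assumption $*\notin\adom(\D_0)$.

Let $\theta$ have degree $d$. Every tuple counted on its left side, other than the source, has degree greater than $d$. The same holds for the right side and the target. Thus
\begin{equation}\label{eq:offset}
\delta(\theta)=w(\src(\theta))-w(\tgt(\theta))+\off(\theta),
\end{equation}
where the \emph{offset} $\off(\theta)$ depends only on weights of tuples of degree greater than $d$. Firing $\theta$ sets the weight of the target to $w(\src(\theta))+\off(\theta)$.

Let $G_d$ be the directed multigraph whose edges are the triggers of degree $d$, each leading from its source to its target. A \emph{positive cycle} is a closed walk with positive total offset. A database is \emph{$d$-settled} if no trigger of degree greater than $d$ is active. So every database is $\rho$-settled, where $\rho$ is the largest arity in $\Sigma$, and the $(-1)$-settled databases are those that satisfy $\Sigma$. A database is \emph{trapped at $d\ge0$} if it is $d$-settled and $G_d$ has a positive cycle.

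\begin{lemma}\label{lem:level}
Let $\D$ be $d$-settled, with weights $w$. Every database derived from $\D$ is $d$-settled and has the same offsets in $G_d$. Moreover:
\begin{enumerate}
\item If $\D$ is trapped at $d$, every derived database has an active trigger of degree $d$.
\item Otherwise, every derivation from $\D$ has finitely many steps of degree $d$. For a vertex $t$ of $G_d$, let $w^*(t)$ be the maximum of $w(t_0)+\off(\theta_1)+\dots+\off(\theta_m)$ over all walks $\theta_1,\dots,\theta_m$, $m\ge0$, from any vertex $t_0$ to $t$. The weight of $t$ never exceeds $w^*(t)$, and a derived database is $(d-1)$-settled iff each vertex $t$ has weight $w^*(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A step from a $d$-settled database changes a tuple of degree at most $d$. This affects neither the triggers of greater degree nor the offsets in $G_d$.

(1) By \eqref{eq:offset}, the defects along a closed walk sum to its total offset. So a positive cycle always contains an active trigger.

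(2) Associate with each vertex a walk that ends there and yields its current weight. Initially this is the empty walk. When $\theta$ fires, its target receives the walk of its source, extended by $\theta$. The edges of such a walk were fired in the order in which they occur, and each firing strictly increased a weight. A repeated vertex would therefore enclose a positive cycle. Hence all these walks are simple, each vertex takes finitely many weights, and there are finitely many steps of degree $d$.

The maximum defining $w^*$ is attained on a simple walk, and $w^*(\src(\theta))+\off(\theta)\le w^*(\tgt(\theta))$ for each edge $\theta$. So steps preserve the bound $w^*$, and no edge is active once all weights equal $w^*$. Conversely, if no edge is active, induction along walks shows that the weights are at least $w^*$.
\end{proof}

\begin{lemma}\label{lem:infinite}
A chase sequence is infinite iff it contains a trapped database.
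\end{lemma}
\begin{proof}
One direction is Lemma~\ref{lem:level}(1). For the other, let $d$ be the largest degree of infinitely many steps. From some $\D_i$ on, there is no step of greater degree. Both sides of each trigger of degree greater than $d$ are then constant, so by fairness it is inactive. Thus $\D_i$ is $d$-settled, and it is trapped by Lemma~\ref{lem:level}(2).
\end{proof}

Draw an edge from $R$ to $S$ for each IND $R[\vec A]\le S[\vec B]$ in $\Sigma$. An IND is \emph{cyclic} if its edge lies on a directed cycle, possibly a loop.

\begin{lemma}\label{lem:slack}
If $\D$ is trapped at $d$, then some trigger $(\sigma,\vec a)$ of degree greater than $d$ has negative defect, where $\sigma$ is cyclic and $\Sigma\nvdash\sigma^{-1}$.
\end{lemma}
\begin{proof}
For sequences, or for tuples of the same relation, write $t'\sqsupseteq t$ if $t'$ agrees with $t$ wherever $t$ is not $*$. Put $\hat w(t)=\sum_{t'\sqsupseteq t}w(t')$. For each trigger $\theta=(\sigma,\vec a)$,
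\[
\hat w(\src(\theta))-\hat w(\tgt(\theta))=\sum_{\vec b\sqsupseteq\vec a}\delta(\sigma,\vec b).
\]
Sum this identity along a positive cycle. The left-hand sides cancel, and the terms with $\vec b=\vec a$ have a positive sum. So a term with $\vec b\ne\vec a$ is negative. Its trigger has degree greater than $d$, and its IND $\sigma$ is cyclic.

Now call an IND $\tau$ \emph{good} if $\delta(\tau,\vec b)\le0$ in $\D$ whenever $\vec b$ has more than $d$ entries other than $*$. The members of $\Sigma$ are good, and the classical rules preserve goodness. Reflexive INDs have defect zero, and defects add under transitivity. A defect of a projection is a sum of defects of the premise, at sequences with at least as many entries other than $*$. Since $\sigma^{-1}$ is not good, it is not derivable.
\end{proof}

A \emph{degree-first sequence} is a derivation that always fires an active trigger of the largest possible degree, and stops only when none is active. A finite one is a chase sequence. An infinite one need not be fair.

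\begin{proposition}\label{prop:first}
The degree-first sequences from $\D_0$ by $\Sigma$ are either all finite with the same result, or all infinite. In the second case there is also an infinite chase sequence. For $\K=\N$ and fixed $\Sigma$, one can decide which case holds, and compute the result, in polynomial time.
\end{proposition}
\begin{proof}
Proceed by downward induction from $d=\rho$ to $d=0$. Suppose all degree-first sequences have the same first $d$-settled database. If it is trapped at $d$, they are all infinite, and so is every chase sequence through it. Otherwise, by Lemma~\ref{lem:level}(2), each makes finitely many steps of degree $d$, and no other steps, before becoming $(d-1)$-settled. At that point the vertices of $G_d$ have the weights $w^*$, so the sequences again agree.

For fixed $\Sigma$, the number $N$ of triggers is polynomial. The Bellman--Ford algorithm finds a positive cycle or computes $w^*$ at each degree. If the total weight is $M$, then offsets are at most $M$ in absolute value and $w^*(t)\le(N+1)M$. Hence all numbers have polynomially many bits.
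\end{proof}

\section{Termination on All Databases}\label{sec:uniform}

The preceding lemmas lead to an exact criterion, which does not depend on $\K$.

\begin{theorem}\label{thm:uniform}
For a set $\Sigma$ of INDs, the following are equivalent.
\begin{enumerate}
\item The chase by $\Sigma$ terminates on every $\K$-database.
\item Every $\K$-database has a finite chase sequence by $\Sigma$.
\item For every IND $\tau$, if $\Sigma\ws\tau$ then $\Sigma\vdash\tau$.
\item $\Sigma\vdash\sigma^{-1}$ for every cyclic $\sigma\in\Sigma$.
\end{enumerate}
If they hold, the round-robin chase of $\D_0$ makes at most $N^2$ steps, where $N\le|\Sigma|(|\adom(\D_0)|+1)^\rho$ is the number of triggers and $\rho$ is the largest arity in $\Sigma$.
\end{theorem}
\begin{proof}
($1\Rightarrow2$) Chase sequences exist.

($2\Rightarrow3$) We use the canonical database argument of \cite{CFP84,HIV26}. Let $\Sigma\ws\tau$, where $\tau=R[\vec A]\le S[\vec B]$. Start from a single $R$-tuple $t$ with distinct entries and non-zero weight. Every derivation maintains the following invariant: if a $T$-tuple $t'$ has non-zero weight and $t'(\vec C)=t(\vec A')$ for repetition-free $\vec C$ and $\vec A'$, then $\Sigma\vdash R[\vec A']\le T[\vec C]$.

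Initially this is reflexivity. Suppose $t'$ is the target of an active trigger $(U[\vec E]\le T[\vec F],\vec a)$. Some $U$-tuple of non-zero weight has $\vec a$ in $\vec E$. The attributes $\vec C$ occur in $\vec F$, because $t'$ is $*$ elsewhere. The invariant for $t'$ now follows by projection and transitivity.

The result of a finite chase sequence satisfies $\Sigma$, and hence $\tau$ by soundness. It therefore has an $S$-tuple $t'$ of non-zero weight with $t'(\vec B)=t(\vec A)$. The invariant gives $\Sigma\vdash\tau$.

($3\Rightarrow4$) If $\sigma=R[\vec A]\le S[\vec B]$ is cyclic, projection and transitivity give $S[\emptyset]\le R[\emptyset]$. Thus $\Sigma\ws\sigma^{-1}$.

($4\Rightarrow1$) No database is trapped, by Lemma~\ref{lem:slack}. Apply Lemma~\ref{lem:infinite}.

For the bound, let $N_d$ be the number of triggers of degree $d$, and start a pass at a $d$-settled database. After $j$ passes, each vertex of $G_d$ has at least the weight given by any walk to it of length at most $j$. Since $w^*$ is attained on simple walks, the database is $(d-1)$-settled after $N_d$ passes, by Lemma~\ref{lem:level}(2). So $\sum_dN_d=N$ passes suffice.
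\end{proof}

By Proposition~\ref{prop:first}, finiteness of the degree-first sequences on all databases lies between conditions 1 and 2, so it is equivalent to them. Note also that termination can be secured without forming the closure under $\ws$, which may be exponentially large. Adding the inverses of the cyclic INDs gives a set that is equivalent over $\K$-databases, has at most twice the size, and satisfies condition 4.

\begin{theorem}\label{thm:pspace}
It is PSPACE-complete to decide whether the chase by a given set of INDs terminates on every $\K$-database.
\end{theorem}

The proof adapts the reduction of \cite{CFP84} and is given in Appendix~\ref{app:pspace}.

\section{Termination on a Given Database}

We now work over $\N$ and encode Diophantine equations. The chase guesses a solution, and its final weights reveal whether the guess was correct.

\subsection{Networks}

All tuples in the construction have entries in $\{\bullet,*\}$, for one constant $\bullet$. We name a tuple by the attributes in which it has $\bullet$. For instance, $\wt{R}{AB}$ is the weight of the $R$-tuple with $\bullet$ in $A$ and $B$ and $*$ elsewhere. The initial database $\D^{(n)}$ has two unary \emph{input relations}, containing the tuple $(\bullet)$ with weights $1$ and $n$, respectively. All other relations are empty.

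A \emph{signal} $\alpha$ is a quantity $R[A](\bullet)$, viewed as a non-decreasing function of time along a derivation. Its final value, if it has one, is $\bar\alpha$. It is \emph{atomic} if it takes no values other than $0$ and $\bar\alpha$. The input relations give constant signals $\one$ and $\mathbf n$.

For a non-empty repetition-free sequence $\vec X$, the \emph{feed} $\alpha\Rightarrow T[\vec X]$ is the dependency $R[A,\dots,A]\le T[\vec X]$, chased in the same way as an IND. Only two of its triggers can have a non-zero left side. One raises $T[\vec X](\bullet,\dots,\bullet)$ to the current value of $\alpha$, and the other has degree $0$. Steps of degree $0$ affect neither signals nor triggers of positive degree.

A \emph{gadget} consists of new relations, INDs among them, and feeds into them from existing signals. A \emph{network} is obtained from the input relations by adding finitely many gadgets in turn. Feeds repeat an attribute, which INDs may not do, but this is only a notational convenience.

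\begin{lemma}\label{lem:widen}
For every network there are a set $\Sigma$ of INDs and two tuples such that, for all $n\ge1$, the chase sequences of the network from $\D^{(n)}$ correspond step by step to the chase sequences by $\Sigma$ from these two tuples with weights $1$ and $n$.
\end{lemma}
\begin{proof}
Number the gadgets $1,\dots,m$, and treat the input relations as gadget $0$. Let $\ell\ge1$ bound the arities of the feeds. Replace each attribute of gadget $i$ by a block of $\ell^{m-i}$ copies. In the INDs within a gadget, and on the right of each feed, replace each attribute by its block. A feed from gadget $i$ into gadget $j>i$ now has at most $\ell^{m-j+1}\le\ell^{m-i}$ attributes on the right. Replace $A,\dots,A$ on its left by that many distinct copies of $A$. Fill both input tuples with $\bullet$.

Suppose all tuples of non-zero weight are constant on each block, as they are initially. A trigger with a non-zero left side is then the expansion of a trigger of the network. The two triggers have the same left and right sides, and their targets correspond. So steps correspond and preserve the supposition. Triggers with left side zero are inactive and impose no fairness requirement.
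\end{proof}

Our first three gadgets have one new relation $T$ and consist of feeds only:
\begin{align*}
\gad{Sum}(\alpha,\beta):&\quad \alpha\Rightarrow T[AB],\quad \beta\Rightarrow T[AC];\\
\gad{Max}(\alpha,\beta):&\quad \alpha\Rightarrow T[A],\quad \beta\Rightarrow T[A];\\
\gad{Gate}(\alpha,\beta):&\quad \alpha\Rightarrow T[A],\quad \beta\Rightarrow T[AB].
\end{align*}
Consider a chase sequence in which $\alpha$ and $\beta$ have final values. By fairness, the signal $T[A](\bullet)$ ends at $\bar\alpha+\bar\beta$ in the first gadget and at $\max(\bar\alpha,\bar\beta)$ in the second.

In a gate, put $p=\wt{T}{A}$ and $q=\wt{T}{AB}$. Both $q=T[B](\bullet)$ and $p+q=T[A](\bullet)$ are signals. The steps of positive degree are
\[
p:=\alpha-q\qquad\text{and}\qquad q:=\beta.
\]
Here and below, an assignment is available exactly when it is a strict increase.

Gates allow final weights to record the past. To \emph{latch} $\alpha$, we add $\gad{Gate}(\alpha,\alpha)$. Its signal $q$ is the \emph{latched copy} $\alpha'$ of $\alpha$, and the equation $\bar p=\bar\alpha$ is its \emph{latch condition}. To \emph{probe} $\alpha$, we latch it and then add $\gad{Gate}(\alpha,\alpha')$. The value $\bar p$ of this second gate is the \emph{reading} of the probe.

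\begin{lemma}\label{lem:gate}
Consider a chase sequence in which $\alpha$ has a final value and its latch condition holds. Then $\alpha'$ is atomic with final value $\bar\alpha$. If $\alpha$ is probed and the reading is positive, then the reading is a value taken by $\alpha$.
\end{lemma}
\begin{proof}
The latched copy ends at $\bar\alpha$ by fairness. If $\bar p=\bar\alpha>0$, then $\alpha=\bar\alpha$ and $q=0$ at the last step $p:=\alpha-q$ of the latch. After that, $q$ can only jump to $\bar\alpha$. So $\alpha'$ is atomic, as it also is when $\bar\alpha=0$. In the second gate we therefore always have $q\in\{0,\bar\alpha\}$. Hence $p:=\alpha-q$ can fire there only while $q=0$.
\end{proof}

Conversely, we can arrange the latch condition by waiting until $\alpha$ is final and then raising $p$ before $q$. We can also make any positive value of $\alpha$ the reading. To do so, raise $p$ in the second gate when $\alpha$ has that value, and raise its $q$ after the latch has finished. These weights cannot change afterwards, and none of these steps affects $\alpha$.

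\subsection{Multiplication}

The next gadgets have two relations $R$ and $S$, both over $\{Z,A,B,C,E\}$. The gadget $\gad{Pump}(\eta)$ consists of (P0)--(P3), and is Example~\ref{ex:ledger} with extra attributes. The gadget $\gad{Mult}(\eta)$ consists of all seven dependencies:
\begin{align*}
&\text{(P0)}\quad \eta\Rightarrow R[ZABC] &&\text{(M0)}\quad \one\Rightarrow R[AE]\\
&\text{(P1)}\quad R[ZABC]\le S[ZABC] &&\text{(M1)}\quad R[AE]\le S[BE]\\
&\text{(P2)}\quad S[ZABC]\le R[ZABC] &&\text{(M2)}\quad S[B]\le R[A]\\
&\text{(P3)}\quad R[ZAB]\le S[ZAB]
\end{align*}
Inspection of the dependencies shows that the only tuples of positive degree that can receive weight are $ZABC$, $ZAB$, $A$ and $B$ in both relations, $AE$ in $R$, and $BE$ in $S$. Put
\begin{align*}
c_R&=\wt{R}{ZABC}, & z_R&=\wt{R}{ZAB}, & e_R&=\wt{R}{AE},\\
c_S&=\wt{S}{ZABC}, & z_S&=\wt{S}{ZAB}, & e_S&=\wt{S}{BE}.
\end{align*}
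We use four signals:
\begin{align*}
r&=R[Z](\bullet)=c_R+z_R, & u&=R[A](\bullet)=r+e_R+\wt{R}{A},\\
s&=S[Z](\bullet)=c_S+z_S, & v&=S[B](\bullet)=s+e_S+\wt{S}{B}.
\end{align*}

\begin{table}[t]
\centering
\begin{tabular}{rlll}
\toprule
 & Dependency & Target & Effect\\
\midrule
1 & (P0) & $ZABC$ & $c_R:=\eta$\\
2 & (P1) & $ZABC$ & $c_S:=c_R$\\
3 & (P2) & $ZAB$ & $z_R:=z_S$\\
4 & (P3) & $ZAB$ & $z_S:=z_R+c_R-c_S$\\
\midrule
5 & (M0) & $AE$ & $e_R:=1$\\
6 & (M1) & $BE$ & $e_S:=e_R$\\
7 & (M1) & $B$ & raise $\wt{S}{B}$ so that $v=u-(e_R-e_S)$\\
8 & (M2) & $A$ & raise $\wt{R}{A}$ so that $u=v$\\
\midrule
9 & (P1), (P3) & $A$ & $\wt{S}{A}:=\wt{R}{A}+e_R$\\
10 & (P2) & $B$ & $\wt{R}{B}:=\wt{S}{B}+e_S$\\
\bottomrule
\end{tabular}
\caption{The steps of positive degree in $\gad{Mult}(\eta)$. In $\gad{Pump}(\eta)$ only steps 1--4 occur.}
\label{tab:steps}
\end{table}

Table~\ref{tab:steps} lists all steps of positive degree. To see this, consider the other triggers of positive degree whose left side can be non-zero. They are (P2) at $ZABC$, (P1) at $ZAB$, (P2) at $A$, and (P1) and (P3) at $B$. They require, respectively,
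\[
c_S\le c_R,\qquad z_R\le z_S,\qquad \wt{S}{A}\le\wt{R}{A}+e_R,\qquad \wt{R}{B}\le\wt{S}{B}+e_S.
\]
The listed steps preserve these inequalities, so those triggers are never active. They also preserve $e_S\le e_R\le1$. Steps 9 and 10 have no effect on steps 1--8 or on $r,s,u,v$.

\begin{lemma}\label{lem:stable}
For a network built from $\gad{Sum}$, $\gad{Max}$, $\gad{Gate}$, $\gad{Pump}$ and $\gad{Mult}$, every chase sequence from $\D^{(n)}$ is finite.
\end{lemma}
\begin{proof}
We show by induction that each gadget makes finitely many steps. Once the earlier gadgets have stopped, each trigger of a feed into the current gadget fires at most once more. This settles the first three kinds of gadget. For the last two, the steps after the last feed step form a fair derivation by the INDs within the gadget.

Suppose it is infinite. By Lemmas~\ref{lem:infinite} and~\ref{lem:slack}, it contains a $d$-settled database, $d\ge0$, in which a trigger $(\sigma,\vec a)$ of degree greater than $d$ has negative defect, and $\sigma^{-1}$ is not derivable. Now (P1) and (P2) are mutually inverse, and the inverses of (P3) and (M2) are projections of (P2) and (M1). So $\sigma$ is (M1).

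At $(\bullet,\bullet)$ the defect of (M1) is $e_R-e_S\ge0$, and at $(*,\bullet)$ it is zero. Hence $\vec a=(\bullet,*)$ and $d=0$. Steps 6 and 8 are then unavailable, so $e_R=e_S$ and $v\le u$. The defect $(u-e_R)-(v-e_S)$ is therefore non-negative, a contradiction.
\end{proof}

An \emph{$r$-step} is a step that raises $r$, and an \emph{$s$-step} is one that raises $s$.

\begin{lemma}\label{lem:pump}
Consider $\gad{Pump}(\eta)$ or $\gad{Mult}(\eta)$ in a chase sequence in which $\eta$ is atomic with final value $y>0$. Every $r$-step and $s$-step adds exactly $y$. Their order is $(rs)^k$ with $k\ge1$, or $(rs)^{k-1}sr$ with $k\ge2$. In particular $\bar r=\bar s=ky$. If the gadget is started after $\eta$ has reached $y$, the order $(rs)^k$ can be realised for any $k\ge1$.
\end{lemma}
\begin{proof}
Only steps 1--4 matter. The first of them to fire is step 1, which sets $c_R=y$ and cannot recur. While $c_S=0$, steps 4 and 3 then alternate, each adding $y$, and $z_S-z_R$ alternates between $0$ and $y$. Step 2 is available throughout and eventually fires by fairness, adding $y$ to $s$. After it, step 4 is never available. If $z_S=z_R$ at that moment, the order is $(rs)^k$. Otherwise step 3 fires once more, and the order is $(rs)^{k-1}sr$.
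\end{proof}

We call the $i$th $r$-step together with the $i$th $s$-step \emph{round $i$}. The purpose of (M0)--(M2) is to count rounds. Each round adds $y$ to both $u$ and $v$, and steps 7 and 8 pass the running total between them. While $e_R=1$ and $e_S=0$, one unit is lost on the way. Table~\ref{tab:run} shows an example. The chase could distort this count by firing step 5 late, firing step 6 early, or omitting steps 7 and 8. The hypotheses of the next lemma exclude all such distortions.

\begin{table}[t]
\centering
\begin{tabular}{l*{11}{r}}
\toprule
step & 5 & 1 & 7 & 4 & 8 & 3 & 7 & 2 & 8 & 6 & 8\\
\midrule
$r$ & 0 & 5 & 5 & 5 & 5 & 10 & 10 & 10 & 10 & 10 & 10\\
$s$ & 0 & 0 & 0 & 5 & 5 & 5 & 5 & 10 & 10 & 10 & 10\\
$u$ & 1 & 6 & 6 & 6 & 10 & 15 & 15 & 15 & 19 & 19 & 20\\
$v$ & 0 & 0 & 5 & 10 & 10 & 10 & 14 & 19 & 19 & 20 & 20\\
loss & 0 & 0 & 0 & 1 & 1 & 1 & 1 & 2 & 2 & 2 & 2\\
\bottomrule
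\end{tabular}
\caption{Computing $2\cdot5$. The loss is $r+s+e_R+e_S-\max(u,v)$.}
\label{tab:run}
\end{table}

\begin{lemma}\label{lem:mult}
Let $x\ge1$ and $y\ge x+2$ be integers. Consider $\gad{Mult}(\eta)$ in a finite chase sequence in which $\eta$ is atomic with final value $y$. Suppose that
\begin{enumerate}[label=(\alph*),nosep]
\item $u$ takes the value $1$,
\item $v$ takes the value $\bar v-1$, and
\item $\bar v+x=2\bar r+2$.
\end{enumerate}
Then $\bar r=xy$. Conversely, if the gadget is started after $\eta$ has reached $y$, its steps can be ordered so that (a)--(c) hold.
\end{lemma}
\begin{proof}
Steps 5 and 6 each fire once, in this order. Call them the \emph{opening} and the \emph{closing}. Define the \emph{gap} and the \emph{loss} by
\[
g=u-v,\qquad \lambda=r+s+e_R+e_S-\max(u,v).
\]
Between the opening and the closing, step 7 resets a gap greater than $1$ to $1$. After the closing, it resets a positive gap to $0$. Step 8 resets a negative gap to $0$. Neither step changes $\lambda$.

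An $r$-step or the opening adds some amount $m$ to $u$, and increases $\lambda$ by $\min(m,\max(-g,0))$. An $s$-step or the closing adds some amount $m$ to $v$, and increases $\lambda$ by $\min(m,\max(g,0))$. In the result we have $e_R=e_S=1$, $\bar r=\bar s$ and $\bar u=\bar v$. So (c) says that the final loss is $x$. Since $\lambda$ starts at $0$ and never decreases,
\begin{equation}\label{eq:small}
\text{no step loses $y-1$ or more.}
\end{equation}
By Lemma~\ref{lem:pump}, it suffices to show that the final loss is the number $k$ of rounds.

\smallskip
\emph{The opening precedes all rounds.} When $u=1$ we have $r=0$, because $r\le u$ is a multiple of $y\ge3$. So no round has begun. Both $u$ and $v$ are zero until the opening or the first round, so the opening has already occurred. It loses nothing and leaves $g=1$.

\smallskip
\emph{The closing is the last step that raises $v$.} Between the opening and the closing, $g$ is congruent to $0$ or $1$ modulo $y$. After the closing, it is congruent to $-1$ or $0$. Step 7 raises $v$ by $g-(e_R-e_S)$, which in both periods is congruent to $-1$ or $0$. An $s$-step raises $v$ by $y$. Since $y\ge3$, only the closing raises $v$ by exactly $1$. By (b), the last increase of $v$ has size $1$, so it is the closing. In particular, all $s$-steps precede the closing.

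\smallskip
\emph{Each round of the form $rs$ loses exactly $1$.} Such a round lies between the opening and the closing. Assume inductively that $g\in\{1,0,1-y\}$ just before its $r$-step. The value $1-y$ is excluded by \eqref{eq:small}. So the $r$-step loses nothing and leaves $g\ge y$. By \eqref{eq:small}, step 7 must reset $g$ to $1$ before the $s$-step. The $s$-step then loses $1$ and leaves $g=1-y$. Until the next round or the closing, the gap either keeps this value or is reset to $0$.

\smallskip
If all $k$ rounds have this form, the closing occurs at $g\le0$ and loses nothing. The final loss is then $k$.

Otherwise the last round is $sr$, and the earlier rounds have lost $k-1$. The last $s$-step occurs at $g\le0$, loses nothing, and leaves $g\le-y$. By \eqref{eq:small}, the last $r$-step occurs at $g>-y$, so it leaves $u>v$. Since $\bar u=\bar v$, the signal $v$ is raised later, and hence the closing follows this $r$-step. The $r$-step must therefore have been preceded by a reset to $g=0$, and it loses nothing. Afterwards $g\ge1$ until the closing, which loses $1$. The final loss is again $k$. In both cases $k=x$ and $\bar r=xy$.

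\smallskip
For the converse, fire the opening and then $x$ rounds of the form $rs$. Follow each $r$-step by step 7 and each $s$-step by step 8. Finish with the closing and step 8. None of steps 1--8 is available afterwards. Conditions (a) and (b) hold just after the opening and just before the closing. Each round loses $1$ and nothing else is lost, which gives (c).
\end{proof}

\subsection{Main Theorem: Undecidability}

One more gadget turns a comparison of final values into termination. It has one relation $T$ over $\{A,B\}$:
\[
\gad{Test}(\alpha,\beta):\quad \alpha\Rightarrow T[A],\quad \beta\Rightarrow T[B],\quad T[A]\le T[B].
\]

\begin{lemma}\label{lem:test}
Add $\gad{Test}(\alpha,\beta)$ to a network as in Lemma~\ref{lem:stable}. In every chase sequence from $\D^{(n)}$, the signals $\alpha$ and $\beta$ have final values, and the sequence is infinite iff $\bar\alpha<\bar\beta$.
\end{lemma}
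\begin{proof}
The steps outside the test form a chase sequence of the smaller network, which is finite by Lemma~\ref{lem:stable}. Hence the two feeds fire finitely often. The only $T$-tuples of positive degree that receive weight are $A$ and $B$, and their weights reach the final values $\bar\alpha$ and $\max(\bar\alpha,\bar\beta)$. The one trigger that can still fire infinitely often is $T[A]\le T[B]$ at $*$. Its defect is $\wt{T}{B}-\wt{T}{A}$, since the all-null tuple is counted on both sides. This defect is eventually a positive constant if $\bar\alpha<\bar\beta$, and eventually zero otherwise.
\end{proof}

We use the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat70}: for every recursively enumerable set $W$ of positive integers there is an integer polynomial $P$ such that $n\in W$ iff $P(n,x_1,\dots,x_m)=0$ has a solution in positive integers.

\begin{theorem}\label{thm:main}
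Let $W$ be a recursively enumerable set of positive integers. There are sets of INDs $\Sigma_\forall$ and $\Sigma_\exists$ and two tuples such that, for the $\N$-database that gives these tuples the weights $1$ and $n\ge1$, the following are equivalent.
\begin{enumerate}[nosep]
\item $n\in W$.
\item Some chase sequence by $\Sigma_\forall$ is infinite.
\item Some chase sequence by $\Sigma_\exists$ is finite.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:widen}, it suffices to construct two networks that differ only in the signals fed to a final test.

\smallskip
\noindent\textbf{Normal form.}
Move the negative terms of $P=0$ to the other side, add $1$ to both sides, and introduce unknowns for intermediate values. This gives a system of linear equations and product equations $z=xy$ over the positive integers. A further linear equation lets us represent $n$ by an unknown. Replace each $z=xy$ by
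\[
y_1=x+2,\quad y_2=x+y+2,\quad z_1=xy_1,\quad z_2=xy_2,\quad z_2=z_1+z,
\]
with new unknowns. The resulting system $\mathcal E$ is solvable iff $n\in W$. For each of its product equations $z=xy$, its linear equations imply $y\ge x+2$.

\smallskip
\noindent\textbf{The network.}
For each unknown $x$, add a copy of $\gad{Pump}(\one)$ and call its $r$-signal $\xi_x$. By Lemma~\ref{lem:pump}, the values $\bar\xi_x$ are positive, and they can be chosen freely. For each product equation $z=xy$, latch $\xi_y$, add a copy of $\gad{Mult}$ fed by the latched copy, and probe its signals $u$ and $v$.

Call a chase sequence \emph{accepting} if its final values satisfy the following conditions:
\begin{enumerate}[label=(\roman*),nosep]
\item the linear equations of $\mathcal E$, with $\bar\xi_x$ in place of each unknown $x$;
\item all latch conditions;
\item for each product equation $z=xy$, the readings of $u$ and $v$ are $1$ and $\bar v-1$, and moreover $\bar v+\bar\xi_x=2\bar r+2$ and $\bar r=\bar\xi_z$.
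\end{enumerate}

We claim that an accepting sequence from $\D^{(n)}$ exists iff $n\in W$. Take an accepting sequence and a product equation $z=xy$. By (i), $\bar\xi_y\ge\bar\xi_x+2$. By (ii) and Lemma~\ref{lem:gate}, the input of its multiplier is atomic with final value $\bar\xi_y$. Both readings are positive, as $\bar v\ge\bar s\ge\bar\xi_y\ge3$. So (iii) and Lemma~\ref{lem:gate} give hypotheses (a)--(c) of Lemma~\ref{lem:mult}, and $\bar\xi_z=\bar r=\bar\xi_x\bar\xi_y$. Thus the values $\bar\xi_x$ solve $\mathcal E$.

Conversely, take a solution of $\mathcal E$ and run the pumps to its values. Run their latches, and then run each multiplier as in the last part of Lemma~\ref{lem:mult}. Operate all latches and probes as described after Lemma~\ref{lem:gate}, reading $u$ just after the opening and $v$ just before the closing. None of the values in (i)--(iii) can change afterwards. Any extension to a chase sequence is therefore accepting. This proves the claim.

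\smallskip
\noindent\textbf{The test.}
The weight $p$ of a gate is a difference of two signals, and integer constants are multiples of $\one$. Hence (i)--(iii) can be written as finitely many equations $L_i=L_i'$, where each side is a non-empty sum of final values of signals. Using $\gad{Sum}$ and $\gad{Max}$, add signals $\varphi$, $\psi$ and $\psi^+$ with
\[
\bar\varphi=\sum_i2\max(L_i,L_i'),\qquad \bar\psi=\sum_i(L_i+L_i'),\qquad \overline{\psi^+}=\bar\psi+1.
\]
Then $\bar\varphi-\bar\psi=\sum_i|L_i-L_i'|$. So $\bar\varphi\ge\bar\psi$, with equality exactly in the accepting sequences.

To obtain $\Sigma_\forall$, add $\gad{Test}(\varphi,\psi^+)$. To obtain $\Sigma_\exists$, add $\gad{Test}(\psi,\varphi)$. Later gadgets do not affect earlier ones, and finite derivations extend to chase sequences, so the claim holds for both networks. By Lemma~\ref{lem:test}, a chase sequence by $\Sigma_\forall$ is infinite iff it is accepting, and a chase sequence by $\Sigma_\exists$ is finite iff it is accepting.
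\end{proof}

\begin{corollary}\label{cor:complete}
Given an $\N$-database and a set of INDs, it is $\Pi^0_1$-complete to decide whether the chase terminates, and $\Sigma^0_1$-complete to decide whether some chase sequence is finite. Each problem is hard for a fixed set of INDs, both on databases with two tuples and on databases whose non-zero weights are all $1$. The same holds over $\K$ for databases whose weights are given as multiples of a fixed $b\ne0$, with $b$ in place of $1$.
\end{corollary}
\begin{proof}
Finite derivations can be enumerated. A finite chase sequence exists iff one of them ends in a database satisfying $\Sigma$. By Lemma~\ref{lem:infinite}, an infinite chase sequence exists iff one of them ends in a trapped database. Both properties of the last database are decidable, which gives the upper bounds.

For hardness, apply Theorem~\ref{thm:main} to a $\Sigma^0_1$-complete set $W$. To make all weights $1$, give the second input relation an extra attribute that occurs in no IND. Replace its tuple of weight $n$ by $n$ tuples that differ only there. This changes no marginal that the INDs read.

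Finally, $m\mapsto mb$ embeds the ordered group of integers into the group of differences of $\K$. It therefore preserves defects, steps and fairness.
\end{proof}

In particular, for the fixed set $\Sigma_\exists$ of this proof, no computable function of the database bounds the length of a shortest finite chase sequence. Such a bound would allow an exhaustive search.

\section{Conclusion}

Although the $\oplus$-chase only raises finitely many weights, the freedom to order its steps is enough to verify solutions of Diophantine equations. This makes termination on a given database undecidable, already for fixed INDs. Over bags, decidability returns if the steps are ordered by degree. It also returns if termination is required on all databases, where it is equivalent to the redundancy of weak symmetry.

Two questions are left open. Our fixed sets of INDs have large arity, owing to Lemma~\ref{lem:widen}, and we do not know the least arity at which undecidability occurs. Also, the multiplier relies on (M1) having no derivable inverse. We do not know whether, for INDs that satisfy Theorem~\ref{thm:uniform}, one can decide if some result of the chase of a given bag database satisfies a given further IND.

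\appendix
\section{Proof of Theorem~\ref{thm:pspace}}\label{app:pspace}

We check condition 4 of Theorem~\ref{thm:uniform}. Derivability by the classical rules is in PSPACE \cite{CFP84}, which gives membership. For hardness we use the following description from the same paper: $\Sigma\vdash R[\vec A]\le S[\vec B]$ iff there is a possibly empty chain of INDs leading from $R[\vec A]$ to $S[\vec B]$, each obtained from a member of $\Sigma$ by projection and permutation. We combine the machine encoding of \cite{CFP84} with the standard fact that a deterministic computation may be treated as undirected \cite{LP82}.

Fix a deterministic linear bounded automaton with a PSPACE-complete language. Let $\Gamma$ be its tape alphabet and $Q$ its set of states. For a given input, the configurations are the words over $\Gamma\cup Q$ of a fixed length $m$ that contain exactly one state. Moves are given by rewriting rules $a_1a_2a_3\to b_1b_2b_3$ with exactly one state on each side. We may assume that each configuration has at most one successor, and that the input is accepted iff the initial configuration $c_0$ leads to a designated configuration $c_f$ that has no successor.

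Take one relation $R$ with attributes $(\Gamma\cup Q)\times\{1,\dots,m\}$. For a configuration $c=\gamma_1\cdots\gamma_m$, put $\vec X_c=((\gamma_1,1),\dots,(\gamma_m,m))$. For $1\le j\le m-2$, let $\vec P_j$ list all attributes $(\gamma,i)$ with $\gamma\in\Gamma$ and $i\notin\{j,j+1,j+2\}$. For each rule and each $j$, let $\Sigma$ contain
\[
R[\vec P_j,(a_1,j),(a_2,j+1),(a_3,j+2)]\le R[\vec P_j,(b_1,j),(b_2,j+1),(b_3,j+2)]
\]
and its inverse. Add also $\tau=R[\vec X_{c_f}]\le R[\vec X_{c_0}]$. This takes polynomial time. All these INDs are cyclic, so condition 4 holds iff $\Sigma\vdash\tau^{-1}$.

A link of a chain that starts at $R[\vec X_c]$ ends at $R[\vec X_{c'}]$, where $c'$ is a successor or a predecessor of $c$, unless it comes from $\tau$. In that case $c=c_f$, so a shortest chain from $R[\vec X_{c_0}]$ to $R[\vec X_{c_f}]$ does not use $\tau$. Conversely, every move gives a link in each direction. Hence $\Sigma\vdash\tau^{-1}$ iff $c_0$ and $c_f$ are connected by forward and backward moves.

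The set of configurations that lead to $c_f$ is closed under predecessors. It is also closed under successors, because the automaton is deterministic and $c_f$ has no successor. So $c_0$ and $c_f$ are connected iff the input is accepted. \qed

\end{document}
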